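# FINITE DIMENSIONAL REDUCTIONS OF THE MASTER EQUATION WITH ADDITIVE COMMON NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bensoussan, Frehse and Yam [1] derived the Master equation with an additive common noise and solved it in the linear quadratic case, where finitely many factors describe the equilibrium. Translation invariant problems are also finite dimensional [11]. We ask whether there are others.

We assume that the individual noise is uniformly elliptic and that the Master equation has a smooth solution, with Lipschitz type bounds. An equilibrium is called finite dimensional if a single aggregate $\int\psi\,dm(t)$ is, for a short time, a smooth function of a finite dimensional diffusion. Here $\psi$ is any fixed smooth function which solves no linear differential equation with constant coefficients on any open set.

For a general Hamiltonian, if all equilibria are finite dimensional, then the diffusion matrix is constant and the drift is translation invariant up to an affine term. For a quadratic control cost, isotropic noise, pair interactions and zero terminal cost, we obtain a complete classification in every dimension. If the cost is, up to affine terms, the sum of a translation invariant cost on a subspace and a quadratic cost on its orthogonal complement, then all equilibria are finite dimensional. Otherwise the finite dimensional ones start from a meagre set. In dimension one, the same holds for all couplings analytic in the measure.

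Finally, for the same control cost and noise, a time independent statistic which closes the Master equation forces costs quadratic in the state. This holds, under a nondegeneracy condition, if the statistic consists of moments or the costs are pair interactions.

## 1. INTRODUCTION

We work in the model of [1]. The state $x\in\mathbb R^n$ of an agent follows
$$dx=g(x,m(t),v)\,dt+\sigma(x)\,dw+\beta\,db,\qquad \beta\ne0,$$
where $w,b$ are independent standard Wiener processes in $\mathbb R^n$, and $m(t)$ is the conditional law of $x(t)$ given $b$. The running cost is $f(x,m,v)$ and the terminal cost, at time $T$, is $h(x,m)$. The matrix $\sigma$ is bounded with all its derivatives, and $a=\sigma\sigma^*$ is uniformly positive definite.

Let $\mathcal P$ be the set of probability measures on $\mathbb R^n$ with finite moments of all orders. With the family of all Wasserstein distances it is completely metrizable. We write $y=\int\xi\,m(d\xi)$ for the mean, $m^c$ for the translate of $m$ by $c\in\mathbb R^n$, and $D$ for derivatives in $x$. The derivative in $m$ is defined, up to an additive constant, by
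$$\Phi(m')-\Phi(m)=\int_0^1\!\!\int\frac{\partial\Phi}{\partial m}\big(m+s(m'-m)\big)(\xi)\,(m'-m)(d\xi)\,ds .$$
A function $\Phi(x,m,t)$ is *smooth* if it can be differentiated indefinitely in $x,m,t$ and in the variables $\xi$ so created. Each derivative must be continuous, and bounded by a polynomial in the norms of its space variables and in a moment of $m$. The function is *translation invariant* if $\Phi(x+c,m^c,t)=\Phi(x,m,t)$. The words *affine* and *quadratic* refer to $x$ alone; the coefficients may depend on $(m,t)$.

Let $\hat v(x,m,q)$ be the minimizer in $H(x,m,q)=\inf_v(f+q\cdot g)$. Both the mean field game and the mean field type control problem lead to a Master equation for a function $U(x,m,t)$, and to the drift
$$G(x,m,t)=g\big(x,m,\hat v(x,m,DU(x,m,t))\big).$$
We do not study the existence of $U$. We assume throughout:

**(H)** $U$ and $G$ are smooth, and $|G(0,m,t)|\le C(1+\int|\xi|\,dm)$. With $P=DG$, the functions $P$, $DP$, $D_\xi\frac{\partial P}{\partial m}$ and $D_\xi^2\frac{\partial P}{\partial m}$ are bounded.

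The linear quadratic solutions of [1] satisfy (H). For each $(m,t_0)\in\mathcal P\times[0,T)$, the equation
$$dx=G(x,m(t),t)\,dt+\sigma(x)\,dw+\beta\,db,\qquad m(t_0)=m,\tag{1.1}$$
has a unique solution on $[t_0,T]$. Indeed, for a fixed path of $b$, linear growth bounds all conditional moments, and the drift is then Lipschitz in $L^2$. We call $m(\cdot)$ the equilibrium starting from $(m,t_0)$.

We fix a smooth function $\psi(x)$ such that

**(A)** there is no polynomial $p\ne0$ for which $p(D)\psi$ vanishes on a nonempty open set.

For $n=1$, every analytic $\psi$ which is not an exponential polynomial satisfies (A).

**Definition 1.** We write $(m,t_0)\in\mathcal S_k$ if there are smooth vector fields $V_0,\dots,V_n$ and a smooth function $\Lambda$ on $\mathbb R^k$, a point $\theta_0$, and a stopping time $\tau>t_0$, such that on $[t_0,\tau)$
$$\int\psi\,dm(t)=\Lambda(\theta(t)),\qquad d\theta=V_0(\theta)\,dt+\beta\sum_iV_i(\theta)\circ db_i,\quad\theta(t_0)=\theta_0.$$
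The equilibrium is *finite dimensional* if $(m,t_0)\in\mathcal S=\bigcup_k\mathcal S_k$.

This requirement is weak. Only one aggregate has to be reproduced, and only for a short time. The factors and their dynamics may depend on $(m,t_0)$ in any way.

Section 3 treats a general Hamiltonian. The main result, Theorem 6, gives the classification in terms of the costs. Section 5 considers statistics which turn the Master equation itself into a finite dimensional equation, and Section 6 returns to the systemic risk model.

## 2. THE MASTER EQUATION AND ITS BRACKETS

### 2.1. PRELIMINARIES

An *operator* is an expression $R=\sum_{1\le|\alpha|\le r}r_\alpha(x,m,t)D^\alpha$ with smooth coefficients. We set
$$X_R\Phi=\int R_\xi\frac{\partial\Phi}{\partial m}(\xi)\,m(d\xi),\qquad\mathcal D_R=R+X_R .$$
Then $X_R\int\Phi\,dm=\int\mathcal D_R\Phi\,dm$. For $R=\partial_i$, $1\le i\le n$, we write $X_i$ and $\mathcal D_i$. Since $X_i$ is the derivative along translations of $m$, a function is translation invariant exactly when all these $\mathcal D_i$ annihilate it. We also set
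$$L=\tfrac12\operatorname{tr}(aD^2)+G\cdot D,\qquad X_0=\partial_t+X_L,\qquad\mathcal D_0=\partial_t+\mathcal D_L,\qquad\mathcal L=\mathcal D_0+\tfrac{\beta^2}2\sum_{i=1}^n\mathcal D_i^2 .$$
Second derivatives in $m$ cancel in a commutator, by symmetry. Hence
$$[X_0,X_R]=X_{R^+},\qquad[\mathcal D_0,\mathcal D_R]=\mathcal D_{R^+},\qquad R^+=[L,R]+X_0R-(X_RG)\cdot D.\tag{2.1}$$
Here $[L,R]$ is computed at fixed $(m,t)$, and $X_0$ acts on the coefficients of $R$. Let $\mathcal R$ be the smallest family containing $\partial_1,\dots,\partial_n$ and stable under $R\mapsto R^+$.

As in [1, Section 3.2], $m(t)$ is the translate by $\beta b(t)$ of a measure $\hat m(t)$ which solves a Fokker–Planck equation path by path. The ordinary Itô formula, applied to $(c,t)\mapsto\Phi(\hat m(t)^c,t)$, gives
$$d\Phi(m(t),t)=\Big(X_0+\tfrac{\beta^2}2\sum_iX_i^2\Big)\Phi\,dt+\beta\sum_iX_i\Phi\,db_i.\tag{2.2}$$
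In the same way, $\mathcal L$ is the generator of $(x(t),m(t),t)$.

### 2.2. MEAN FIELD GAMES AND MEAN FIELD TYPE CONTROL

With this notation, the Master equation of the game in [1] is
$$\partial_tU+\tfrac12\operatorname{tr}(aD^2U)+X_LU+\tfrac{\beta^2}2\sum_i\mathcal D_i^2U+H(x,m,DU)=0,\qquad U(T)=h.\tag{2.3}$$
For the control problem, one adds $\int\frac{\partial H}{\partial m}(\xi,m,DU(\xi))(x)\,m(d\xi)$ to $H$, and $\int\frac{\partial h}{\partial m}(\xi,m)(x)\,m(d\xi)$ to $h$. Until Section 4 we use only (1.1), so the two problems are treated together.

### 2.3. CONSEQUENCES OF A FINITE DIMENSIONAL MODEL

Let $j(x)=\sum_\gamma D^\gamma\psi(x)u^\gamma/\gamma!$ be the formal Taylor series of $\psi$ at $x$. Differentiating it in $x_i$ or in $u_i$ gives the same result.

**Lemma 2.** *Let $\mathcal B$ be a finite dimensional space of formal series, and let $r\ge0$. For a dense set of points $x$, we have $p(D)j(x)\notin\mathcal B$ for all polynomials $p\neq0$ of degree at most $r$.*

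*Proof.* We use twice the following fact. If a linear system in finitely many unknowns depends smoothly on $x$, its solutions form a smooth bundle near any point where their dimension is minimal.

Suppose the conclusion fails on an open set. After shrinking it, we find polynomials $p_x\ne0$, smooth in $x$ and of constant degree $d$, with $p_x(D)j(x)\in\mathcal B$. Differentiating $l$ times in $x_1$ gives a polynomial of degree exactly $d+l$ with the same property. Taking $l=0,\dots,\dim\mathcal B$, we see that
$$I_x=\{p:\ \deg p\le r+\dim\mathcal B,\ p(D)j(x)=0\}\ne\{0\}.$$
On a smaller ball, the $I_x$ form a smooth bundle. If $q_x$ is a section, differentiating $q_x(D)j(x)=0$ gives $(\partial_{x_i}q_x)(D)j(x)=0$. Derivatives of sections are therefore sections, and $I_x$ does not depend on $x$. This contradicts (A). ∎

A nonempty open set $\mathcal O\subset\mathcal P\times[0,T)$ is called *reducible* if some $\mathcal S_k$ is dense in it. If $\mathcal S$ is not meagre, such a set exists. If every equilibrium is finite dimensional, the union of the reducible sets is dense, by Baire's theorem.

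Put $\varepsilon(x,p)=\frac12p^*a(x)p$ and $\mathcal H=D_p\varepsilon\cdot D_x-D_x\varepsilon\cdot D_p$.

**Proposition 3.** *Let $\mathcal S_k$ be dense in $\mathcal O$. If $R\in\mathcal R$ has order at most $r$ on $\mathcal O$, where $r\ge1$, then its symbol $s=\sum_{|\alpha|=r}r_\alpha p^\alpha$ satisfies $\mathcal H^ks=0$ on $\mathcal O$.*

*Proof. Step 1.* Let $(m,t_0)\in\mathcal S_k$. Say that $\Lambda$ represents $\Phi$ if $\Phi(m(t),t)=\Lambda(\theta(t))$ on $[t_0,\tau)$. Comparing martingale parts in (2.2), we see that $V_i\Lambda$ then represents $X_i\Phi$. Using this twice and comparing drifts, we see that $V_0\Lambda$ represents $X_0\Phi$.

In particular, each $\int D^\gamma\psi\,dm$ is represented by some $\Lambda_\gamma$. By (2.1), to each $R\in\mathcal R$ corresponds an iterated bracket $V_R$ of $V_0,\dots,V_n$ such that, at time $t_0$,
$$\int RD^\gamma\psi\,dm=V_R(\theta_0)\cdot D\Lambda_\gamma(\theta_0).\tag{2.4}$$
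The matrix on the left, indexed by $R$ and $\gamma$, thus has rank at most $k$. By continuity, this rank bound holds throughout $\mathcal O$.

*Step 2.* We show that, at each $(m,t)\in\mathcal O$, the operators themselves span a space of dimension at most $k$. Suppose $R_0,\dots,R_k\in\mathcal R$ are independent at $(m,t)$, and let $r'$ bound their orders. Their coefficients are already independent on a finite set of points.

Approximate $m$ by $m'=\sum_l\mu_l\delta_{x_l}$, with $\mu_l>0$ and with an atom near each point of this finite set. Then $(m',t)\in\mathcal O$, and the coefficients at $(m',t)$ are independent on the support of $m'$. Choosing the $x_l$ successively by Lemma 2, we can also make the series $D^\alpha j(x_l)$, for all $l$ and $|\alpha|\le r'$, linearly independent.

By Step 1, some nontrivial combination $\bar R$ of $R_0,\dots,R_k$ satisfies
$$\sum_{l,\alpha}\mu_l\,\bar r_\alpha(x_l,m',t)\,D^\alpha j(x_l)=0 .$$
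All coefficients of $\bar R$ must then vanish on the support of $m'$, a contradiction.

*Step 3.* By (2.1), $R^+$ has order at most $r+1$, and its symbol of that order is $\mathcal Hs$. If $\mathcal H^ks\ne0$ at $(m,t)$, then $R$ and its first $k$ successors have orders exactly $r,\dots,r+k$ there. They are independent, contrary to Step 2. ∎

We shall combine this with the following observation. Let $a$ be constant, and let $\eta(x)$ be a vector field of at most linear growth. Then
$$(ap\cdot D)^l(\eta\cdot p)=0\ \text{ for all }p\quad\Longrightarrow\quad\eta\text{ is affine}.\tag{2.5}$$
Indeed, given $\omega\ne0$, choose a basis of vectors $p$ with $ap\cdot\omega\ne0$. The Fourier transform of each $\eta\cdot p$ vanishes near $\omega$. Hence $\eta$ is a polynomial, and its growth bounds its degree.

## 3. THE CASE OF A GENERAL HAMILTONIAN

### 3.1. A SUFFICIENT CONDITION

Given an orthogonal projection $\Pi$, we denote by $\tilde m$ the image of $m$ under $x\mapsto\Pi(x-y)$.

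**Proposition 4.** *Suppose that $a$ is constant and commutes with $\Pi$, and that*
$$G(x,m,t)-\int G\,dm=A(m,t)(x-y)+G_0\big(\Pi(x-y),\tilde m,t\big),\tag{3.1}$$
*where $A\Pi=\Pi A=0$ and $\Pi G_0=G_0$. Then every $(m,t_0)$ belongs to $\mathcal S_k$, with $k=1+\frac32n(n+1)$.*

*Proof.* The processes $\zeta=\Pi(x-y)$ and $z=(I-\Pi)(x-y)$ satisfy
$$d\zeta=G_0(\zeta,\tilde m(t),t)\,dt+\Pi\sigma\,dw,\qquad dz=Az\,dt+(I-\Pi)\sigma\,dw,$$
and the two driving noises are independent. The first equation is closed and does not contain $b$. By uniqueness, the conditional law of $(\zeta(t),z(t_0))$ is deterministic.

Thus $m(t)=m_{\theta(t)}$, where $\theta=(t,y,E,C)$ and $m_\theta$ is the law of
$$y+\zeta(t)+Ez(t_0)+C^{1/2}\mathcal N,$$
with $\mathcal N$ an independent standard Gaussian vector. The factors solve
$$dy=\Big(\int G\,dm_\theta\Big)dt+\beta\,db,\qquad\dot E=AE,\qquad\dot C=AC+CA^*+(I-\Pi)a,$$
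with $A=A(m_\theta,t)$, $E(t_0)=I$ and $C(t_0)=0$.

A smooth function of $(m_\theta,t)$ is smooth in $\theta$ on the closed convex set $\{t_0\le t\le T,\ C\ge0\}$. This follows from the chain rule, using the heat equation for derivatives in $C$ and the Fokker–Planck equation for derivatives in $t$. Whitney's theorem extends the coefficients above, and $\int\psi\,dm_\theta$, to $\mathbb R^k$. ∎

The case $\Pi=0$ contains the linear quadratic problems of [1]. The case $\Pi=I$ contains the translation invariant ones; there $m(t)$ is a random translate of a deterministic flow.

### 3.2. A NECESSARY CONDITION

**Theorem 5.** *Assume (H) and (A).*

1. *If $\mathcal S$ is not meagre, then $a$ is constant, and each $\mathcal D_iG$, $1\le i\le n$, is affine on every reducible set.*
2. *If every equilibrium is finite dimensional, then $G$ is the sum of a translation invariant field and an affine field.*
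3. *If $G$ is bounded, then every equilibrium is finite dimensional if and only if $a$ is constant and $DG$ is translation invariant.*

*Proof.* Apply Proposition 3 to $R=\partial_i$, whose symbol is $p_i$. The flow of $\mathcal H$ preserves $\varepsilon$. By ellipticity, it is complete and $p$ is bounded along each orbit. Since $\mathcal H^kp_i=0$, the function $p_i$ is a polynomial in time along each orbit, hence a constant. Therefore $0=\mathcal Hp_i=-\frac12p^*(\partial_ia)p$, and $a$ is constant.

Now (2.1) gives $\partial_i^+=-(\mathcal D_iG)\cdot D$. By (H), $\mathcal D_iG$ has at most linear growth in $x$. Proposition 3 and (2.5) show that it is affine. This proves 1.

If every equilibrium is finite dimensional, then $\mathcal D_iD^2G=0$ on a dense set, hence everywhere. So $G(x,m,t)-G(x-y,m^{-y},t)$ is affine, which proves 2.

If $G$ is bounded, this difference is independent of $x$, so $DG$ is translation invariant. The converse is Proposition 4 with $\Pi=I$. ∎

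Ellipticity is needed. For $n=1$, $\sigma=0$ and $G=\sin x$, the fields $\partial_x$ and $\sin x\,\partial_x$ generate a Lie algebra of dimension three. The flow of (1.1) is then finite dimensional, although $DG$ is not translation invariant.

### 3.3. REMARKS ON THE APPROACH OF BROCKETT AND MITTER

The use of Lie brackets to exclude finite dimensional models comes from nonlinear filtering; see Brockett and Clark [3], Mitter [14], and Hazewinkel, Marcus and Sussmann [8]. Repeated commutation with the Laplacian is the idea behind Ocone's theorem [15], and Step 3 of Proposition 3 follows it. Björk and Svensson [2] and Filipović and Teichmann [5] studied the corresponding problem for interest rate curves.

In filtering, the operators are linear and are given by the model. Here they depend on the measure through the unknown $U$. Lemma 2 lets us read the operators from one aggregate despite this dependence. In Section 4 we use the Master equation to eliminate $U$, which leaves a condition on the costs alone.

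The results on mean field games known to us are sufficient conditions. They include the linear quadratic solutions [1, 4], the translation argument of Lacker and Webster [11], and the reductions of Lasry, Lions and Seeger [12]. Proposition 4 combines the first two mechanisms, by a separation of the mean similar to Kohn's theorem [9]. In economics, exact aggregation goes back to Gorman [7], and approximate aggregation under common shocks to Krusell and Smith [10]. We know of no earlier classification for the Master equation.

## 4. CLASSIFICATION FOR A QUADRATIC CONTROL COST

### 4.1. ASSUMPTIONS AND MAIN RESULT

In Sections 4 and 5 we take
$$g=v,\qquad f=\tfrac12|v|^2+F(x,m),\qquad a=2\nu I,\quad\nu>0.$$
For the control problem, $F$ and $h$ denote the costs after the corrections of Section 2.2. We assume that $F$ is smooth, with $D^2F$, $D^3F$ and $D_\xi\frac{\partial}{\partial m}D^2F$ bounded. Now $G=-DU$, so $DG$ is symmetric. Differentiating (2.3) in $x$ gives
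$$\mathcal LG=DF,\qquad G(T)=-Dh.\tag{4.1}$$

We call $F$ a *pair interaction* if $F(x,m)=\int K(x,\xi)\,m(d\xi)$. The kernel need not be symmetric, and it may include an external potential. We call $F$ *analytic in $m$* if it and all its derivatives are real analytic along every closed segment of $\mathcal P$. Finally, $F$ *splits along* an orthogonal projection $\Pi$ if
$$F(x,m)=F_0\big(\Pi(x-y),\tilde m\big)+\tfrac12x^*Q(m)x+\ell(m)\cdot x+c(m),\qquad Q=Q^*,\quad Q\Pi=0.$$

**Theorem 6.** *Assume (H), (A) and the conditions above.*

1. *Let $F$ be a pair interaction. If $\mathcal S$ is not meagre, then for some orthogonal projection $\Pi$*
$$K(x,\xi)=K_0\big(\Pi(x-\xi)\big)+\tfrac12x^*Q(\xi)x+\ell(\xi)\cdot x+c(\xi),\qquad Q=Q^*,\quad Q\Pi=0.\tag{4.2}$$
*In particular, $F$ splits.*
2. *Let $n=1$ and let $F$ be analytic in $m$. If $\mathcal S$ is not meagre, then $F$ splits.*
3. *If $F$ and $h$ split along the same projection, then every equilibrium is finite dimensional.*

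*Consequently, let $F$ be as in 1 or 2, and let $h-c_1F-c_2|x|^2$ be affine for some constants $c_1,c_2$, for instance $h=0$. If $F$ splits, every equilibrium is finite dimensional. If it does not, each $\mathcal S_k$ is nowhere dense.*

We prove 1 and 2 assuming only that a reducible set $\mathcal O$ exists. The last assertion then follows, because $|x|^2$ splits along every projection. The criterion involves none of $\nu$, $\beta$, $T$ and $\psi$.

### 4.2. THE FORM OF THE BRACKETS

We work on $\mathcal O$, and write $\Phi\equiv\Phi'$ if $\Phi-\Phi'$ is affine. Put $\Gamma=\mathcal D_0G$. By (4.1),
$$\Gamma=DF-\tfrac{\beta^2}2\sum_i\mathcal D_i^2G .$$
Thus $\Gamma$ is a gradient, and $\Gamma\equiv DF$ by Theorem 5.

**Proposition 7.** *On $\mathcal O$, every $R\in\mathcal R$ has the form*
$$R=\nu\operatorname{tr}(\Sigma D^2)+(\Sigma G+Ax+B)\cdot D,\tag{4.3}$$
*where $\Sigma=\Sigma^*$, $A$ and $B$ depend only on $(m,t)$. The coefficients of $R^+$ satisfy*
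$$\Sigma^+=X_0\Sigma+A+A^*,\qquad A^+=X_0A+M,\qquad M-M^*=\Sigma\,D\Gamma-D\Gamma\,\Sigma,\tag{4.4}$$
*for some matrix $M(m,t)$. Moreover,*
$$\mathcal D_R\Gamma+(A+2A^*)\Gamma-\Sigma\mathcal D_0\Gamma+(M-M^*)G\equiv0.\tag{4.5}$$

*Proof.* First consider any $R\in\mathcal R$ of the form $\nu\operatorname{tr}(\Sigma D^2)+(\Sigma G+\eta)\cdot D$, with $\Sigma$ symmetric and independent of $x$. By (2.1), $R^+$ has order at most two, with symbol
$$\nu\,p^*(X_0\Sigma)p+2\nu\,p^*(\Sigma\,DG+D\eta)p-2\nu\,p^*DG\,\Sigma p=\nu\,p^*(X_0\Sigma+2D\eta)p.\tag{4.6}$$
The terms in $DG$ cancel because $DG$ is symmetric. If $\eta$ has at most linear growth, Proposition 3 and (2.5) show that $\eta$ is affine.

We prove (4.3) by induction. It holds for $\partial_i$. If it holds for $R$, then (4.6) gives $\Sigma^+$. The first order coefficient of $R^+$ is
$$\mathcal D_0(\Sigma G+Ax+B)-\mathcal D_RG=\Sigma^+G+\eta^+,$$
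where
$$\eta^+=\Sigma\Gamma-J+(X_0A)x+X_0B,\qquad J=\mathcal D_RG+A^*G.$$
By (H), $\eta^+$ has at most linear growth. The first paragraph, applied to $R^+$, shows that it is affine. This proves (4.3) for $R^+$.

Let $M$ be the Jacobian of the affine field $\Sigma\Gamma-J$. The field $J$ is the gradient of
$$-X_RU-\nu\operatorname{tr}(\Sigma D^2U)+\tfrac12G^*\Sigma G+(Ax+B)\cdot G .$$
Its Jacobian is therefore symmetric, which gives (4.4).

It remains to compute $\mathcal D_0J$ in two ways. Let $J^+$ be the field associated with $R^+$. By (2.1) and (4.4),
$$\mathcal D_0J=J^+-M^*G+\mathcal D_R\Gamma+A^*\Gamma,\qquad J^+\equiv\Sigma^+\Gamma .$$
Since $J-\Sigma\Gamma+Mx$ is independent of $x$, we also have
$$\mathcal D_0J\equiv(X_0\Sigma)\Gamma+\Sigma\mathcal D_0\Gamma-MG.$$
Subtracting gives (4.5). ∎

For $R=\partial_i$, relation (4.5) says that
$$\mathcal D_iD^3F=0\quad\text{on }\mathcal O.\tag{4.7}$$
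We have not yet restricted the dependence of $F$ on $m$. So, for every smooth coupling, if all equilibria are finite dimensional, then $F$ is a translation invariant cost plus a quadratic one. We next show that the two parts must act on orthogonal subspaces.

### 4.3. PAIR INTERACTIONS

We prove part 1 of Theorem 6.

*Step 1. The nonlinear directions.* Relation (4.7) is linear in $m$ and holds on an open set, so it holds for all $m$. Hence $D_x^3K(x,\xi)$ depends only on $x-\xi$.

Let $\mathcal V_0$ be the orthogonal complement of the space of vectors $e$ for which $\partial_eD_x^2K(\cdot,0)$ vanishes identically. Let $\Pi_0$ be the projection on $\mathcal V_0$, and put $K_1(u)=K(\Pi_0u,0)$. Then
$$K(x,\xi)\equiv K_1(x-\xi)+\tfrac12x^*Q(\xi)x\tag{4.8}$$
for some symmetric $Q(\xi)$. The field $\varphi=DK_1$ takes its values in $\mathcal V_0$ and depends only on $\Pi_0u$. By construction,
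$$e\in\mathcal V_0,\quad e\cdot\varphi\text{ affine}\quad\Longrightarrow\quad e=0.\tag{4.9}$$
Up to a vector independent of $x$, we have $\Gamma=\varphi*m+Nx$, with $N(m,t)$ symmetric.

*Step 2. Elimination of $G$.* Let $R\in\mathcal R$ satisfy $\Sigma\Pi_0=0$ on $\mathcal O$. Then $M-M^*=\Sigma N-N\Sigma$, while
$$\mathcal D_R(Nx)-\Sigma\mathcal D_0(Nx)\equiv(N\Sigma-\Sigma N)G.$$
The terms in $G$ therefore cancel in (4.5). Also
$$\Sigma\mathcal D_0(\varphi*m)=0,\qquad\mathcal D_R(\varphi*m)=\int D\varphi(x-\xi)A(x-\xi)\,m(d\xi).\tag{4.10}$$
Thus (4.5) reads $\Theta_{A(m,t)}*m=0$, where
$$\Theta_A(u)=D^2\big[D\varphi(u)Au+(A+2A^*)\varphi(u)\big].$$

The functions $\Theta_A$, for all matrices $A$, form a finite dimensional space. Consider on it the convolution with $m_s=(1-s)m+s\delta_0$, followed by evaluation at finitely many points chosen to give an isomorphism when $s=1$. The determinant is a nonzero polynomial in $s$. Hence $\Theta_{A(m_s,t)}=0$ for all small $s>0$. Letting $s\to0$, we find that, on $\mathcal O$,
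$$D\varphi(u)Au+(A+2A^*)\varphi(u)\quad\text{is affine in }u.\tag{4.11}$$

*Step 3. The brackets act on $\mathcal V_0$ by translations.* We claim that every $R\in\mathcal R$ satisfies
$$\Sigma\Pi_0=A\Pi_0=\Pi_0A=0.\tag{4.12}$$
Write $A$ in blocks $A_{ij}$, with index $0$ for $\mathcal V_0$ and $1$ for $\mathcal V_0^\perp$. Suppose for the moment that $\Sigma\Pi_0=0$ and that $A_{00}$ is symmetric.

The dependence of (4.11) on $(I-\Pi_0)u$ shows that $D\varphi\,A_{01}$ is constant. By (4.9), $A_{01}=0$. The component of (4.11) in $\mathcal V_0^\perp$ is then $A_{10}\varphi$, so $A_{10}=0$ as well.

Choose an orthonormal basis of $\mathcal V_0$ in which $A_{00}=\operatorname{diag}(\lambda_i)$, and put $k_{ijl}=\partial_i\partial_j\partial_lK_1$. Differentiating the $i$-th component of (4.11) twice gives
$$Au\cdot Dk_{ijl}+(3\lambda_i+\lambda_j+\lambda_l)k_{ijl}=0 .$$
So $k_{ijl}(e^{sA}u)$ is an exponential function of $s\in\mathbb R$. It is bounded. Unless $k_{ijl}$ vanishes identically, we must have $3\lambda_i+\lambda_j+\lambda_l=0$. Since $k_{ijl}$ is symmetric, the two permuted equations also hold, and together they give $\lambda_i=\lambda_j=\lambda_l=0$. By (4.9), each index occurs in some nonzero $k_{ijl}$. Hence $A_{00}=0$, and (4.12) holds for $R$.

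The temporary assumption is true for $\partial_i$. If (4.12) holds for $R$, then (4.4) shows that $\Sigma^+\Pi_0=0$ and that $A^+_{00}=M_{00}$ is symmetric. The claim follows by induction.

*Step 4. An invariant subspace.* Let $\mathcal C$ be the space of functions $\Phi$ such that $\mathcal D_R\Phi$ is independent of $x$ on $\mathcal O$, for all $R\in\mathcal R$. It contains the functions independent of $x$. By (4.10) and (4.12), it contains the components of $\varphi*m$. It is stable under $\mathcal D_0$, because
$$\mathcal D_R\mathcal D_0\Phi=\mathcal D_0\mathcal D_R\Phi-\mathcal D_{R^+}\Phi.$$
Put $\mathcal V=\{e:\ e\cdot x\in\mathcal C\}$. By (4.12), $\mathcal V\supset\mathcal V_0$.

Let $e\in\mathcal V$. Applying $\mathcal D_0$ twice, we find that $e\cdot G$ and $e\cdot\Gamma$ belong to $\mathcal C$. In particular $\mathcal D_i^2(e\cdot G)$ is independent of $x$, so $e\cdot DF\in\mathcal C$. By (4.8),
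$$x\cdot\int Q(\xi)e\,m(d\xi)\in\mathcal C .$$
Taking $R=\partial_i$ gives $\int\partial_iQ\,e\,dm=0$ on an open set of measures. So $Q(\xi)e$ is a constant vector, and the last display shows that this vector belongs to $\mathcal V$.

Let $\Pi$ be the projection on $\mathcal V$. By symmetry, $Q(\xi)$ is block diagonal, and its block $Q_0=Q(\xi)\Pi$ is constant. Setting $K_0(u)=K_1(u)+\frac12u^*Q_0u$ in (4.8) gives (4.2). ∎

### 4.4. ANALYTIC COUPLINGS IN DIMENSION ONE

We prove part 2. Take $R=\partial_1^+$, so that $\Sigma=0$ and $Ax+B=-\mathcal D_1G$. Differentiating (4.5) twice and using (4.7), we obtain
$$A(m,t)\,\big(5F_{xxx}+\mathcal D_{x\partial_x}F_{xxx}\big)=0\quad\text{on }\mathcal O.$$
If one of the expressions $5F_{xxx}+\mathcal D_{x\partial_x}F_{xxx}$ or $\mathcal D_1F_{xx}$ vanishes on an open set of measures, it vanishes for all measures. This follows from analyticity along segments joining finitely supported measures, and then from density.

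Suppose $A\ne0$ somewhere in $\mathcal O$. Then the first expression vanishes everywhere. With $m_\lambda$ the image of $m$ under $x\mapsto\lambda x$, this means
$$F_{xxx}(x,m)=\lambda^5F_{xxx}(\lambda x,m_\lambda),\qquad\lambda>0.$$
Letting $\lambda\to0$ shows that $F$ is quadratic. It splits along $\Pi=0$.

Suppose $A=0$ on $\mathcal O$. Then $\mathcal D_1G=-B$ and $\mathcal D_1\Gamma=-X_0B+B^2$ are independent of $x$. Hence $\mathcal D_1F_{xx}=0$ on $\mathcal O$, and so everywhere. Thus $F(x,m)\equiv F(x-y,m^{-y})$, and $F$ splits along $\Pi=I$. ∎

### 4.5. THE CONVERSE

We prove part 3 by verifying (3.1).

*Step 1. Dependence on $x$.* A bounded smooth function with $|\mathcal L\Phi|\le C|\Phi|$ and $\Phi(T)=0$ vanishes, by Itô's formula and Gronwall's lemma. Differentiating (4.1) gives
$$\mathcal LP+P^2=D^2F.$$
Use blocks with index $0$ for the range of $\Pi$ and $1$ for its kernel. Then $\mathcal LP_{01}=-P_{00}P_{01}-P_{01}P_{11}$ and $P_{01}(T)=0$, so $P_{01}=0$. One more derivative gives $|\mathcal L\,DP_{11}|\le C|DP_{11}|$, with zero terminal value, so $DP_{11}=0$.

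Consequently $(I-\Pi)G$ is an affine function of $(I-\Pi)x$, and $\Pi G$ depends on $x$ only through $\Pi x$.

*Step 2. Dependence on $m$.* For a random vector $Z$ with law $m\in\mathcal P$, and a vector field $\Phi(x,m)$, put
$$\tilde Z=\Pi(Z-\mathbb EZ),\qquad[\Phi](Z)=\Pi\Phi(Z,m)-\mathbb E\,\Pi\Phi(Z,m).$$
All norms are in $L^2$, and $G_t=G(\cdot,\cdot,t)$. Let $\Phi$ be $G_t$, $DF$ or $Dh$. The function $\Pi\Phi(\cdot,m)-\Pi\Phi(\cdot,m')$ depends only on $\Pi x$, and its Lipschitz constant is at most $CW_1(m,m')$. Hence
$$\|[\Phi](Z)\|\le C\|\tilde Z\|,\qquad\|[\Phi](Z)-[\Phi](Z')\|\le C(1+\|\tilde Z\|)\|Z-Z'\|.\tag{4.13}$$
Since the costs split, $[DF](Z)$ and $[Dh](Z)$ depend only on $\tilde Z$. We must prove the same for $[G_t](Z)$.

Choose $\rho$ with $1+\rho(t)^2=\rho_0e^{C't}$, where $\rho_0>1$ is arbitrary. If $C'$ is large, (4.13) shows that the bound $\|\tilde Z_t\|\le\rho(t)$ is preserved along (1.1), conditionally on $b$. Define the bounded function
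$$\chi(t)=\sup\big\{\|[G_t](Z)-[G_t](Z')\|:\ \tilde Z=\tilde Z',\ \|\tilde Z\|\le\rho(t)\big\}.$$
Whenever $\|\tilde Z\|,\|\tilde Z'\|\le\rho(t)$, comparison with $Z-\tilde Z+\tilde Z'$ gives
$$\|[G_t](Z)-[G_t](Z')\|\le C\|\tilde Z-\tilde Z'\|+\chi(t),$$
where $C$ now depends on $\rho_0$.

Start (1.1) at time $t$ from a pair admitted in the definition of $\chi(t)$, using the same noises. Conditionally on $b$, Gronwall's lemma gives $\|\tilde Z_s-\tilde Z_s'\|\le C\int_t^s\chi$. By (4.1) and Itô's formula,
$$[G_t](Z)=-\mathbb E\Big[[Dh](Z_T)+\int_t^T[DF](Z_s)\,ds\ \Big|\ Z,Z'\Big],$$
where the inner brackets are computed conditionally on $b$. The first bound in (4.13) provides the required integrability. Subtracting the same formula for $Z'$ gives $\chi(t)\le C\int_t^T\chi$. Thus $\chi=0$.

This proves (3.1) for measures of full support, and then for all measures by continuity. Proposition 4 completes the proof of Theorem 6. ∎

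## 5. SUFFICIENT STATISTICS AND LINEAR QUADRATIC PROBLEMS

### 5.1. GENERAL COMMENTS

The linear quadratic solutions of [1] have a further property: on probability measures, they depend on $m$ only through its mean. We call a smooth map $Y:\mathcal P\to\mathbb R^k$ a *sufficient statistic* if
$$G=\hat G(x,Y,t),\qquad X_LY=V_0(Y,t),\qquad X_iY=V_i(Y),\tag{5.1}$$
with smooth right hand sides. For functions of $(x,Y)$, we require the polynomial growth in $x$ to be locally uniform in $Y$. Under (5.1), equation (4.1) becomes an equation in $(x,Y,t)$. The statistic may be nonlinear in $m$. The function $\psi$ plays no role in this section.

A family of functions on $\mathbb R^n$ is *nondegenerate* if there is no $e\neq0$ such that $\partial_e$ annihilates all its members.

**Theorem 8.** *Assume (H) and the conditions of Section 4.1, and let $Y$ be a sufficient statistic. Suppose that one of the following holds.*

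1. *$Y(m)=\int\phi\,dm$, and the components of $\phi$ are nondegenerate.*
2. *$F$ and $h$ are pair interactions, with kernels $K$ and $K_T$. The components of $D_xK(x,\cdot)$ and $D_xK_T(x,\cdot)$, for $x\in\mathbb R^n$, together form a nondegenerate family.*

*Then $U$, $F$ and $h$ are quadratic in $x$.*

For example, take $n=1$, $K=\cos(x-\xi)$ and $h=0$. All equilibria are finite dimensional by Theorem 6, but there is no sufficient statistic.

### 5.2. PROOF OF THE RESULT

Let $\mathcal M$ be the space of smooth functions $\Phi(x,Y(m))$ whose integral against $m$ is a smooth function of $Y(m)$. Differentiating this last relation in $m$, we obtain
$$\Phi(\cdot,Y(m))\in\operatorname{span}\Big\{1,\frac{\partial Y_1}{\partial m}(m),\dots,\frac{\partial Y_k}{\partial m}(m)\Big\}.\tag{5.2}$$
At each $m$, the elements of $\mathcal M$ thus span a space of dimension at most $k+1$.

Call an operator $R$ *projectable* if its coefficients are smooth functions of $(x,Y)$ and $X_RY$ is a smooth function of $Y$. Then $\mathcal D_R\mathcal M\subset\mathcal M$. By (5.1), the operators $\partial_i$ are projectable, and so are $L$ and $\partial_tG\cdot D$ at each fixed time.

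In both cases of the theorem, $\mathcal M$ contains the nondegenerate family. In case 2 this is because, by (4.1), $DF$ and $Dh$ are functions of $(x,Y)$. Let $\mathcal E$ be spanned by this family and all its derivatives. Then $\mathcal E\subset\mathcal M$ is finite dimensional. It is stable under differentiation, so it consists of exponential polynomials, as in Levi-Civita's theorem [13]. Their exponents are imaginary, by polynomial growth.

If $\mathbf e$ is a column vector of basis functions of $\mathcal E$, then $\partial_i\mathbf e=M_i\mathbf e$ for commuting matrices $M_i$, and
$$D\mathbf e(x)=\exp\Big(\sum_ix_iM_i\Big)D\mathbf e(0).$$
Nondegeneracy makes $D\mathbf e(0)$ injective. So $D\mathbf e(x)$ has a left inverse whose entries are exponential polynomials.

**Lemma 9.** *Let $R=\kappa\Delta+\gamma(x,m)\cdot D$ be projectable, with $\kappa$ constant. Suppose that each $\gamma(\cdot,m)$ is a gradient with bounded Jacobian, and that these fields span a finite dimensional space. Then $\gamma$ is affine.*

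*Proof.* For $e\in\mathcal E$, the function $\Phi=\gamma\cdot De$ belongs to $\mathcal M$. The functions $\Phi(\cdot,m)$ span a finite dimensional space $\mathcal B$, which also contains all $X_i^l\Phi(\cdot,m)$. Thus, at each $m$,
$$\mathcal D_i^r\Phi-\partial_i^r\Phi\in\sum_{l<r}\partial_i^l\mathcal B.$$
By (5.2), the $\mathcal D_i^r\Phi(\cdot,m)$ with $r\le k+1$ are dependent. Solving for the highest derivative, and differentiating further if necessary, we get
$$\partial_i^{k+1}\mathcal B\subset\sum_{l\le k}\partial_i^l\mathcal B .$$
The derivatives of $\mathcal B$ therefore span a finite dimensional space. So $\Phi$ is an exponential polynomial in $x$, and the left inverse of $D\mathbf e$ shows that $\gamma$ is one too.

A bounded exponential polynomial is a trigonometric polynomial. Since $D\gamma$ is bounded and symmetric,
$$\gamma\equiv\sum_{\omega\in\Omega}c_\omega(m)\,e^{\mathrm i\omega\cdot x}\,\omega,$$
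where $\Omega\subset\mathbb R^n\setminus\{0\}$ is finite and no $c_\omega$ vanishes identically.

Suppose $\Omega\ne\emptyset$. Take $\omega\in\Omega$ of maximal length, and $m$ with $c_\omega(m)\ne0$. By nondegeneracy, the complexification of $\mathcal E$ contains a function $e=q(x)e^{\mathrm i\mu\cdot x}$, with $q$ a polynomial, such that $\omega\cdot De\ne0$. After conjugation, we may assume $\mu\cdot\omega\ge0$.

The Laplacian, the affine part of $\gamma$, and $X_R$ all preserve frequencies. Hence every frequency $\mu'$ of $\mathcal D_R^re$ satisfies $\mu'\cdot\omega\le\mu\cdot\omega+r|\omega|^2$, and the component of frequency $\mu+r\omega$ is
$$c_\omega(m)^r\big(e^{\mathrm i\omega\cdot x}\,\omega\cdot D\big)^re .$$
This is nonzero for $r=1$ by the choice of $e$. It stays nonzero, because $\omega\cdot D$ is injective on polynomial multiples of $e^{\mathrm i\mu'\cdot x}$ when $\mu'\cdot\omega>0$. The functions $\mathcal D_R^re(\cdot,m)$ are thus independent, contrary to (5.2). ∎

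In case 1, the space in (5.2) does not depend on $m$. At each fixed $t$ it contains the components of $D\mathbf e\,G$, so the fields $G(\cdot,m,t)$ span a finite dimensional space. Lemma 9, with $R=L$, shows that $G$ is affine. By (4.1), so are $DF$ and $Dh$.

In case 2, the kernels $D_xK$ and $D_xK_T$ have finite rank, since $\dim\mathcal E<\infty$. Lemma 9 applies to $L$ at time $T$ and shows that $Dh$ is affine. Then (4.1) gives $\partial_tG(T)\equiv DF$. The lemma now applies to $\partial_tG(T)\cdot D$ and shows that $DF$ is affine. Step 1 of Section 4.5, with $\Pi=0$, shows that $U$ is quadratic. ∎

## 6. APPLICATION TO SYSTEMIC RISK

### 6.1. THE PROBLEM

Consider the model of Carmona, Fouque and Sun [4], whose Master equation is solved in [1, Section 7]; see also [6]. The state $x\in\mathbb R$ is the logarithmic reserve of a bank, and $\sigma>0$ is constant. We add a charge $E(x)$ on the level of the reserve:
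$$g=\alpha(y-x)+v,\qquad f=\tfrac12v^2-\lambda v(y-x)+\tfrac\mu2(y-x)^2+E(x),\qquad h=\tfrac c2(y-x)^2 .$$
We take $E$ smooth, with $E''$ and $E'''$ bounded, and we assume (H) for this model. When $E=0$, the mean reserve is $y(0)+\beta b(t)$.

### 6.2. THE MEAN RESERVE

Put $\kappa=\alpha+\lambda$ and $\bar G=\int G\,dm$. Then $G=\kappa(y-x)-U_x$. Differentiating (2.3) gives
$$\mathcal LU_x=(\mu-\lambda^2)(y-x)+\kappa U_x-E'(x).$$
Since $\mathcal L(y-x)=\bar G-G$, it follows that
$$\mathcal LG=E'(x)+(\kappa^2+\mu-\lambda^2)(x-y)+\kappa\bar G.\tag{6.1}$$
Up to the last term, this is the equation in (4.1) for the kernel
$$K(x,\xi)=E(x)+\tfrac12(\kappa^2+\mu-\lambda^2)(x-\xi)^2 .$$
The last term is independent of $x$, and does not affect the derivation of (4.7). On a reducible set we therefore get $E''''=0$. Since $E''$ is bounded, $E$ must be quadratic.

The function $x$ does not satisfy (A), but we can still reach the mean. We have $X_0y=\bar G$, and integrating (6.1) gives
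$$\Big(X_0+\tfrac{\beta^2}2X_1^2-\kappa\Big)X_0y=\int E'\,dm .$$
By Step 1 of the proof of Proposition 3, a model with $k$ factors for $y(t)$ also represents $\int E'\,dm(t)$. Taking $\psi=E'$, we obtain the following result.

**Proposition 10.** *Under the assumptions of Section 6.1, suppose that $E$ is analytic and is not an exponential polynomial, for instance $E(x)=\epsilon\log(1+e^{-x})$ with $\epsilon>0$. Then, outside a meagre set of initial conditions $(m,t_0)$, the mean reserve admits no representation as in Definition 1, whatever the number of factors.*
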